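\documentclass{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of Adaptive Serverless Learning:\\ A Complexity Threshold for Decentralized Adam\\ and a Classification of Local Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive serverless learning, each worker runs its own copy of Adam and only models are exchanged. Heterogeneous data is known to bias this method. We ask whether even a biased solution can be reached. Call a model a \emph{rest point} if the workers' mean updates cancel there. For $K$ workers with smooth losses, additive gradient noise, a $\mu$-strongly convex average loss and Hessian dissimilarity $\zeta$, we find a complexity threshold at $\zeta\sqrt{K-1}=\mu$. Below it, decentralized Adam with fixed $\beta_1\le\beta_2$ drives its mean update to zero with linear speedup, even under periodic and compressed communication. Above it, every algorithm needs exponentially many gradient queries in the worst case to find an approximate rest point. For odd $K$, this task is PPAD-hard on noiseless least squares.

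We then classify the local optimizers whose response to a constant gradient is the gradient of an even convex function, under mild regularity conditions. Consider smooth strongly convex losses in dimension $d\ge3$, in the noiseless small-step limit. Averaging always finds the minimizer if and only if the response is linear. It always finds a minimizer shared by all workers if and only if the response is a linear map times a scalar function. Every bounded response in this class can reproduce any compactly supported smooth flow of dimension $d-1$.
\end{abstract}

\section{Introduction}
A serverless training system consists of $K\ge2$ workers that exchange messages with their neighbors in order to solve
\begin{equation}\label{loss}
\min_{x\in\R^d} f(x)=\frac1K\sum_{k=1}^K f_k(x),
\end{equation}
where only worker $k$ has access to $f_k$. Gao and Huang \cite{gao} argued that workers with different data should compute different learning rates. In their algorithms, D-Adam and CD-Adam, every worker keeps private Adam moments \cite{adam}. Models are mixed every $p$ iterations, with or without compression. Their goal was a rate with linear speedup in $K$.

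Their analysis bounds $\|\nabla f_k(x)-\nabla f(y)\|$ by $L\|x-y\|$, which requires the local gradients to coincide. When the gradients differ, private learning rates can lead to a non-stationary point of $f$ \cite{chen20,chen21}. This failure is usually described as a bias: the network converges, but it solves a modified problem. Wang et al.\ \cite{wang} proved such a statement under a contraction assumption, which they could check for Adam only empirically.

We determine when this description is correct, and whether another local optimizer could avoid the difficulty. The central object is the \emph{drift} $F$, the mean update of the network when all workers are held at one model. Its zeros are the \emph{rest points}. Our contributions are as follows.
\begin{itemize}
\item Let the losses be smooth, the noise additive, and $f$ $\mu$-strongly convex. If the Hessian dissimilarity satisfies $\zeta\sqrt{K-1}<\mu$, then D-Adam and CD-Adam with fixed $\beta_1\le\beta_2$ have a unique rest point. They reduce $\E\|F\|^2$ at the rate $O(1/\sqrt{KT})$.
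\item This threshold is exact for every $K$, and beyond it the obstacle is computational. Finding an approximate rest point takes $2^{\Omega(d/K)}$ queries in the worst case, by any method. With three workers and noiseless least-squares losses, it is as hard as finding a Nash equilibrium.
\item For noiseless optimizers with a regular gradient-type response, we find the exact dimension of the flows that averaging can produce on an attracting subspace. We also identify those that are safe when the workers share a minimizer. Adam is not one of them: three workers with the same minimizer can circle forever under every small non-summable step-size schedule.
\end{itemize}

\section{Related Works}
\textbf{Adaptive Decentralized Training} DADAM \cite{dadam} is an earlier method with private learning rates. The counterexamples in \cite{chen20,chen21} are one-dimensional, and both papers restore convergence by communicating second moments. Cheng and Glasgow \cite{cheng} synchronize the moments and assume identical data distributions. Liu et al.\ \cite{liu} state rates for a compressed variant with delayed denominators, in which $\beta_2$ tends to one with the horizon. We study private moments with fixed parameters.

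\textbf{Adaptive Learning Rate} For one worker, our drift is the Adam vector field of Dereich and Jentzen \cite{dj}. Their convergence theory assumes local monotonicity, which they verify in a quadratic example for large batches. Lemma~\ref{lem:adam} gives coordinatewise monotonicity for every additive noise law of finite variance. Our potential function builds on the use of a convex function of the gradient to measure progress, as in \cite{maddison}.

\textbf{Nonlinear Averaging} Averaged clipped gradients need not form a gradient field \cite{song}. Charles and Rush \cite{charles} exhibit periodic orbits of federated averaging on non-convex losses. Closest to our classification, Boudou et al.\ \cite{boudou} show that only affine aggregation rules preserve monotonicity of convex gradients. Loss of monotonicity does not determine which dynamics occur or whether rest points can be computed. The idea of placing an arbitrary flow on an attracting hypersurface comes from Smale's work on competing species \cite{smale}. Our reductions start from the hardness results in \cite{hpv,bab,rub}.

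\section{Preliminary Knowledge}
\subsection{Problem Setup}
As in \cite{gao}, the network is described by a symmetric doubly stochastic matrix $W$ with $\|W-\frac1K\mathbf 1\mathbf 1^T\|\le1-\rho$, where $\rho\in(0,1]$. A compressor is a map $Q$ with $\|x-Q(x)\|^2\le(1-\delta)\|x\|^2$, where $\delta\in(0,1]$. All workers start at $x_0$ and communicate with period $p\ge1$.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or operator norm. Worker $k$ holds $x_t^{(k)}$ at iteration $t$, and a bar denotes an average over workers. Squares, roots and quotients of vectors are coordinatewise. We put $G=\max_k\|\nabla f_k(x_0)\|$, and $[Y]=(\E\|Y\|^2)^{1/2}$ for a random vector $Y$. Euclidean projection onto a set $S$ is $\Pi_S$.

\section{Adaptive Decentralized Training Approach}
\subsection{Decentralized Adam and Its Compressed Variant}
A \emph{local optimizer} $U$ maps a gradient history, listed from newest to oldest, to an update. With $g_t^{(k)}=0$ for $t<0$, worker $k$ computes
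\begin{equation}\label{local}
g_t^{(k)}=\nabla f_k(x_t^{(k)})+\xi_t^{(k)},\quad
u_t^{(k)}=U(g_t^{(k)},g_{t-1}^{(k)},\dots),\quad
x_{t+\frac12}^{(k)}=x_t^{(k)}-\eta u_t^{(k)} .
\end{equation}
If $p$ does not divide $t+1$, then $x_{t+1}^{(k)}=x_{t+1/2}^{(k)}$. Otherwise the workers apply one of two rules:
\begin{align}
x_{t+1}^{(k)}&=\sum_jW_{kj}x_{t+\frac12}^{(j)},\label{plain}\\
x_{t+1}^{(k)}&=x_{t+\frac12}^{(k)}+\gamma\sum_jW_{kj}(\hat x_t^{(j)}-\hat x_t^{(k)}),\qquad
\hat x_{t+1}^{(k)}=\hat x_t^{(k)}+Q(x_{t+1}^{(k)}-\hat x_t^{(k)}).\label{choco}
\end{align}
Rule \eqref{choco} is due to Koloskova et al.\ \cite{choco}. Its auxiliary models start at $x_0$ and stay constant between rounds. We take $\gamma=\rho\delta/21$. Communication enters our bounds only through
\[
\Lambda=p/\rho\quad\text{for \eqref{plain}},\qquad \Lambda=53p/(\rho^2\delta)\quad\text{for \eqref{choco}}.
\]
Adam is the optimizer
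\[
U(g_0,g_1,\dots)=\frac{m}{\sqrt v+\tau},\qquad m=\sum_{s\ge0}\alpha_sg_s,\qquad v=\sum_{s\ge0}\omega_sg_s^2,
\]
where $\alpha_s=(1-\beta_1)\beta_1^s$ and $\omega_s=(1-\beta_2)\beta_2^s$. Throughout, $0\le\beta_1\le\beta_2$, $0<\beta_2<1$ and $0<\tau\le1$. Adam with rule \eqref{plain} is D-Adam, and Adam with rule \eqref{choco} is CD-Adam.

\subsection{Responses and Drift}
\begin{definition}\label{def:adm}
An optimizer is \emph{admissible} if there are $B,\ell>0$ and $q\in(0,1)$ such that $\|U\|\le B$ and
\[
\|U(g_0,g_1,\dots)-U(g_0',g_1',\dots)\|\le\ell(1-q)\sum_{s\ge0}q^s\|g_s-g_s'\|.
\]
\end{definition}
By Lemma~\ref{lem:adam}, Adam is admissible with $q=\sqrt{\beta_2}$, $\ell=2/(\tau(1-q))$ and $B=\sqrt{d/(1-\beta_2)}$.

\begin{definition}
The \emph{response} of worker $k$ and the \emph{drift} of the network are
\[
\Phi_k(g)=\E\,U(g+\xi_0^{(k)},g+\xi_1^{(k)},\dots),\qquad F(x)=\frac1K\sum_{k=1}^K\Phi_k(\nabla f_k(x)).
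\]
A \emph{rest point} is a zero of $F$.
\end{definition}
For SGD the drift is $\nabla f$, so $\|F\|^2$ extends the usual stationarity measure. Without noise, Adam's response is $\phi(g)=g/(|g|+\tau)$ in each coordinate.

\section{Convergence Analysis}
\subsection{Assumptions}
\begin{assumption}[Smoothness]\label{a:smooth}
Every $\nabla f_k$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Additive noise]\label{a:noise}
The vectors $\xi_t^{(k)}$ are independent and centered, with $[\xi_t^{(k)}]\le\sigma$. Their law depends only on $k$.
\end{assumption}
\begin{assumption}[Curvature]\label{a:sim}
The average $f$ is $\mu$-strongly convex, and for all $x,x'$,
\[
\frac1K\sum_k\|\nabla(f_k-f)(x')-\nabla(f_k-f)(x)\|^2\le\zeta^2\|x'-x\|^2 .
\]
\end{assumption}
This is an averaged form of the usual Hessian dissimilarity condition \cite{scaffold}. It requires neither convex local losses nor bounded gradients. The last assumption is used only for the classification, where there is no noise and all workers have the same response $\Phi$.

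\begin{assumption}[Gradient-type response]\label{a:resp}
$\Phi=\nabla\Psi$, where $\Psi$ is even and convex with unique minimizer $0$. The map $\Phi$ is Lipschitz, and it is $C^\infty$ on an open set $\Omega=-\Omega$ whose complement has measure zero.
\end{assumption}

\subsection{Convergence Rate and Complexity Threshold}
\textbf{Challenges} The drift need not be a gradient field or a descent direction for $f$. We construct a potential that decreases whenever $\zeta\sqrt{K-1}<\mu$. For the converse, we let each worker control one block of coordinates. At the threshold this cancels the curvature of $f$ on a large subspace, where a small perturbation can then encode a hard problem. All proofs are in the Appendix.

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{a:smooth}--\ref{a:sim}, suppose $\nu:=\mu-\zeta\sqrt{K-1}>0$. Then Adam's drift has exactly one rest point $x^\dagger$, and $F(x)\to0$ implies $x\to x^\dagger$. For $0<\eta\le\nu/(32\ell L^2)$ and $T\ge1$, both D-Adam and CD-Adam satisfy
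\[
\frac1T\sum_{t=0}^{T-1}\E\|F(\bar x_t)\|^2\le C\Big(\frac1{\eta T}+\frac{\eta\sigma^2}{K}+\eta^2\Lambda^2\Big),
\]
where $C$ is a fixed polynomial in $d,L,\sigma,G,1/\nu,1/\tau$ and $1/(1-\beta_2)$.
\end{theorem}

\begin{corollary}\label{cor:speed}
In Theorem~\ref{thm:rate}, take $\eta=\sqrt{K/T}$. If $T$ is large enough that this step size is allowed and $\Lambda\le T^{1/4}K^{-3/4}$, the bound is at most $C(2+\sigma^2)/\sqrt{KT}$.
\end{corollary}

\begin{remark}
For a fixed margin $\nu$, this is linear speedup. The topology, period and compressor affect only a higher-order term. The point $x^\dagger$ is in general not the minimizer of $f$. The two agree if the losses share a minimizer and the noise is symmetric, since then $\Phi_k(0)=0$.
\end{remark}

\begin{theorem}\label{thm:hard}
Fix Adam's parameters, $K\ge2$ and $\zeta>1/\sqrt{K-1}$. Consider instances in dimension $d=Kn$ that satisfy Assumptions~\ref{a:smooth}--\ref{a:sim} with $\mu=1$ and $L=3$, and the task of finding $x$ with
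\begin{equation}\label{task}
\|F(x)\|_\infty\le\frac1{4K}.
\end{equation}
\begin{enumerate}
\item[(a)] If $K$ is odd, the task is PPAD-hard for noiseless quadratic losses with explicitly given rational coefficients.
\item[(b)] For every $K$, a randomized algorithm that succeeds with probability $2/3$ needs $2^{\Omega(n)}$ queries in the worst case. This holds even if it knows the noise laws and each query returns the exact values and gradients of all $f_k$. For odd $K$, no noise is needed.
\end{enumerate}
In the hard instances, each $f_k$ is $\frac13$-strongly convex, a rest point exists, $x_0=0$, and $G$ and $\sigma$ are polynomially bounded in $d$.
\end{theorem}

\begin{remark}
For any fixed $\zeta<1/\sqrt{K-1}$ and polynomially bounded $G$ and $\sigma$, a random iterate of D-Adam solves \eqref{task} with probability $2/3$ after polynomially many steps. This follows from Theorem~\ref{thm:rate} and Markov's inequality. The complexity therefore jumps from polynomial to exponential at the threshold, although $f$ has condition number $2$ in the hard instances. No schedule, outer momentum or additional communication can make the drift small in polynomially many steps on all of them. We do not decide the case $\zeta\sqrt{K-1}=\mu$.
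\end{remark}

\subsection{Classification of Local Optimizers}
We now study the small-step flow $\dot x=-F(x)$, where $F=\frac1K\sum_k\Phi\circ\nabla f_k$ and $\Phi$ satisfies Assumption~\ref{a:resp}. Call a loss \emph{regular} if it is $C^\infty$ and strongly convex with Lipschitz gradient. The \emph{rank} of $\Phi$ counts its nonlinear directions:
\[
r=d-\dim\mathcal A,\qquad \mathcal A=\{y\in\R^d: g\mapsto\ip{y}{\Phi(g)}\text{ is linear}\}.
\]
Thus $r=0$ exactly when $\Phi$ is linear. Every bounded response has $r=d$, because $\ip{y}{\Phi(y)}>0$ for $y\ne0$. Call $\Phi$ \emph{radial} if $\Phi(g)=c(g)Ag$ for a fixed symmetric $A\succ0$ and scalars $c(g)>0$.

\begin{definition}\label{def:real}
$\Phi$ \emph{realizes dimension $n\ge1$} with $K$ workers if some $n$-dimensional subspace $E$ has the following property. For every smooth $V:E\to E$ supported in the unit ball, there are regular losses $f_1,\dots,f_K$ and numbers $\epsilon>0$, $R>1$ such that:
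\begin{enumerate}
\item[(i)] $-F(z)=\epsilon V(z)$ for all $z\in E$ with $\|z\|\le R$;
\item[(ii)] every trajectory with $\|x(0)\|\le1$ satisfies $\|x(s)\|\le R$ and $\operatorname{dist}(x(s),E)\le e^{-\epsilon s}\operatorname{dist}(x(0),E)$ for all $s\ge0$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:class}
Let $d\ge3$ and let Assumption~\ref{a:resp} hold.
\begin{enumerate}
\item[(a)] $\Phi$ realizes dimension $n$ with some number of workers if and only if $n\le\min\{r,d-1\}$. In that case $2n+2$ workers suffice. If $r=0$, the flow converges to the minimizer of $f$ for all regular losses.
\item[(b)] If $\Phi$ is radial and the regular losses share a minimizer, the flow converges to it. If $\Phi$ is not radial, every $n\le\min\{r,d-1\}$ is realized, for all sufficiently large $K$, by losses that share a minimizer.
\item[(c)] For Adam in dimension $d=3n$, three workers with a shared minimizer realize dimension $n$.
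\end{enumerate}
\end{theorem}

Taking $n=1$ and $V=0$ produces a segment of rest points. Hence the flow always finds the minimizer exactly when $\Phi$ is linear, and always finds a shared minimizer exactly when $\Phi$ is radial. Attracting cycles carry over to the discrete algorithms.

\begin{corollary}\label{cor:cycle}
Let $d\ge3$, and let $U$ be admissible with a noiseless response satisfying Assumption~\ref{a:resp}. There are six regular losses and a nonempty open set of initial points with the following property. For every $W,p,Q$ there is $\eta_0>0$ such that, without noise and under either \eqref{plain} or \eqref{choco}, all step sizes $0<\eta_t\le\eta_0$ with $\sum_t\eta_t=\infty$ make $\bar x_t$ wind around a fixed circle forever. For Adam, this happens with three workers in $\R^6$ that share a minimizer.
\end{corollary}

\section{Examples}
The following responses satisfy Assumption~\ref{a:resp}. The last two columns describe the noiseless flow on regular losses, with enough workers. In the last row, $g$ is a matrix with at least two rows and two columns.
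\begin{center}\small
\begin{tabular}{llll}
\hline
Optimizer & Response & General losses & Shared minimizer\\\hline
SGD, momentum SGD & $g$ & converges & converges\\
Norm clipping & $g/\max\{1,\|g\|\}$ & realizes $d-1$ & converges\\
Scalar-denominator Adam & $g/(\|g\|+\tau)$ & realizes $d-1$ & converges\\
Adam, RMSProp & $g/(|g|+\tau)$ & realizes $d-1$ & realizes $d-1$\\
Regularized Muon & $g(g^Tg+\tau^2I)^{-1/2}$ & realizes $d-1$ & realizes $d-1$\\\hline
\end{tabular}
\end{center}

Sparse features motivated \cite{gao}, and with such features a random data split does not remove the cycles. Place copies of the three-loss Adam example on disjoint groups of coordinates. Assign each loss independently to a uniformly random worker, which sums the losses it receives. With probability $(1-1/K)(1-2/K)$, the losses of a given group reach three different workers. The drift on that group is then $3/K$ times the original drift. So the proof of Corollary~\ref{cor:cycle} applies on that group to D-Adam with full local gradients.

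\section{Conclusion}
Under Assumptions~\ref{a:smooth}--\ref{a:sim}, private Adam learning rates cause only a bias when $\zeta\sqrt{K-1}<\mu$, and linear speedup holds. Beyond this threshold, their rest points are intractable in the worst case. Among gradient-type responses, only linear ones can always be averaged safely, and only radial ones when the minimizer is shared. Our results do not cover optimizers with non-fading memory, such as AdaGrad and AMSGrad, or methods that share moments or correct the gradients before adaptation.

\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:rate}}
We first prove four lemmas. Put $B_0=(1-\beta_2)^{-1/2}$.

\begin{lemma}\label{lem:adam}
Adam is admissible with the constants given after Definition~\ref{def:adm}. In a coordinate with centered noise of variance $\sigma_0^2$, its response $\varphi$ is a strictly increasing bijection $\R\to(-1,1)$. Its zero lies in $[-B_0\sigma_0,B_0\sigma_0]$.
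\end{lemma}
\begin{proof}
We work in one coordinate. Since $\alpha_s\le\beta_2^s=B_0^2\omega_s$, Jensen's inequality gives $|m|\le\sum_s\alpha_s|g_s|\le B_0\sqrt v$. Hence $|U|\le B_0$. For two histories,
\[
|U-U'|\le\frac{|m-m'|+B_0|\sqrt v-\sqrt{v'}|}{\tau}\le\frac2\tau\sum_s\beta_2^{s/2}|g_s-g_s'|.
\]
Minkowski's inequality now gives admissibility.

Feed in $Y_s=g+\xi_s$. Then $\E m=g$ and $|\sqrt v-|g||\le(\sum_s\omega_s\xi_s^2)^{1/2}$, so
\[
\Big|\varphi(g)-\frac{g}{|g|+\tau}\Big|=\Big|\E\Big(U\,\frac{|g|-\sqrt v}{|g|+\tau}\Big)\Big|\le\frac{B_0\sigma_0}{|g|+\tau}.
\]
This gives the limits $\pm1$ and the location of the zero.

Monotonicity is clear without noise. Otherwise $v>0$ almost surely, and the Lipschitz bound allows differentiation under the expectation. With $\kappa(v)=v^{-1/2}(\sqrt v+\tau)^{-2}$,
\[
\varphi'(g)=\E\frac{\tau}{(\sqrt v+\tau)^2}+\sum_{i,s}\alpha_i\omega_s\,\E\big(\kappa(v)Y_s(Y_s-Y_i)\big).
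\]
The sum converges absolutely, because its integrands have total absolute value at most $(1+B_0)v\kappa(v)\le(1+B_0)/\tau$. For $i<s$, the terms $(i,s)$ and $(s,i)$ add up to
\[
\alpha_s\omega_i\,\E\big(\kappa(v)(Y_s-Y_i)^2\big)+(\alpha_i\omega_s-\alpha_s\omega_i)\,\E\big(\kappa(v)Y_s(Y_s-Y_i)\big).
\]
Both coefficients are nonnegative, since $\beta_1\le\beta_2$. Exchanging $Y_i$ and $Y_s$ preserves the joint law and changes $v$ to $v'=v+(\omega_i-\omega_s)(Y_s^2-Y_i^2)$. Therefore
\[
4\,\E\big(\kappa(v)Y_s(Y_s-Y_i)\big)=\E\big((Y_s-Y_i)^2(\kappa(v)+\kappa(v'))+(Y_s^2-Y_i^2)(\kappa(v)-\kappa(v'))\big).
\]
This is nonnegative because $\kappa$ is decreasing and $\omega_i>\omega_s$. Thus $\varphi'>0$.
\end{proof}

The next lemma follows the consensus arguments of \cite{choco,gao}.

\begin{lemma}\label{lem:cons}
For an admissible optimizer and step sizes $\eta_t\le\eta$, we have $\bar x_{t+1}=\bar x_t-\eta_t\bar u_t$ and $\frac1K\sum_k\|x_t^{(k)}-\bar x_t\|^2\le(\Lambda B\eta)^2$.
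\end{lemma}
\begin{proof}
Both communication rules preserve the average. Let $a$ and $b$ be the root mean squares over $k$ of $\|x^{(k)}-\bar x\|$ and $\|x^{(k)}-\hat x^{(k)}\|$. Both start at zero, and a local step increases each by at most $B\eta$. Rule \eqref{plain} multiplies $a$ by at most $1-\rho$, so $a\le pB\eta/\rho$.

Since $\|W-I\|\le2$, a round of rule \eqref{choco} gives
\[
a^+\le(1-\gamma\rho)a+2\gamma b,\qquad b^+\le(1-\delta/2)(b+2\gamma a+2\gamma b).
\]
For $\gamma=\rho\delta/21$, it follows that $a^++\frac\rho4b^+\le(1-\frac{\rho^2\delta}{42})(a+\frac\rho4b)$. Summing the geometric series gives $a\le\frac54pB\eta\cdot42/(\rho^2\delta)$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $U$ be admissible and let Assumptions~\ref{a:smooth} and~\ref{a:noise} hold. Fix a time $t_0$ and an integer $b\ge1$ with $h:=\eta b\le1/(2\ell L)$. Put $x=\bar x_{t_0}$ and $e_i=\bar x_{t_0+i}-x+\eta iF(x)$. Then
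\[
\max_{0\le i\le b}[e_i]\le2\ell Lh^2[F(x)]+R_0,\qquad R_0=2\ell\sigma\sqrt{\eta h/K}+C_0\Lambda\eta,
\]
where $C_0=2\ell(G+2\sigma)/(1-q)+3B/(1-q)^2$.
\end{lemma}
\begin{proof}
Let $\mathcal E=\max_i[e_i]$, which is finite. For $s\in\mathbb Z$ define frozen inputs $\tilde g_s^{(k)}=\nabla f_k(x)+\tilde\xi_s^{(k)}$. Here $\tilde\xi_s^{(k)}=\xi_s^{(k)}$ for $s\ge t_0$, and the earlier terms are fresh independent copies. Let $\tilde u_t$ be the worker average of the resulting updates. Given $x$, its mean is $F(x)$.

Resampling one $\tilde\xi_s^{(k)}$ changes $\sum_{t=t_0}^{t_0+i-1}\tilde u_t$ by at most $c_s/K$ times the change in that variable, where $c_s\le\ell$ and $\sum_sc_s\le b\ell$. The Efron--Stein inequality, applied conditionally on $x$, gives
\[
\eta\Big[\sum_{t=t_0}^{t_0+i-1}(\tilde u_t-F(x))\Big]\le\eta\ell\sigma\sqrt{b/K}=\ell\sigma\sqrt{\eta h/K}.
\]
Let $D_s=\frac1K\sum_k[g_s^{(k)}-\tilde g_s^{(k)}]$. By Lemma~\ref{lem:cons},
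\begin{align*}
D_s&\le L(\Lambda B\eta+h[F(x)]+\mathcal E)&&(t_0\le s<t_0+b),\\
D_{t_0-j}&\le G+2\sigma+LB\eta(\Lambda+j)&&(j\ge1).
\end{align*}
The second bound includes negative times, where the true input is zero. Using Definition~\ref{def:adm} and $\ell L\eta\le\ell Lh\le\frac12$,
\begin{align*}
\eta\sum_{t=t_0}^{t_0+b-1}[\bar u_t-\tilde u_t]
&\le\ell Lh(\Lambda B\eta+h[F(x)]+\mathcal E)+\eta\ell\sum_{j\ge1}q^jD_{t_0-j}\\
&\le\tfrac12\mathcal E+\ell Lh^2[F(x)]+\tfrac12C_0\Lambda\eta .
\end{align*}
The sum of this estimate and the noise estimate bounds $\mathcal E$. Rearranging proves the lemma.
\end{proof}

Call vectors $s_1,\dots,s_K$ \emph{aligned} if, in each coordinate, their entries are all nonnegative or all nonpositive.

\begin{lemma}\label{lem:key}
Let $\Delta_k=\nabla f_k(x')-\nabla f_k(x)$. Under Assumption~\ref{a:sim}, aligned vectors satisfy
\[
\Big|\frac1K\sum_k\ip{s_k}{\Delta_k}-\ip{\bar s}{\bar\Delta}\Big|\le\zeta\sqrt{K-1}\,\|\bar s\|\,\|x'-x\|.
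\]
\end{lemma}
\begin{proof}
The difference equals $\frac1K\sum_k\ip{s_k-\bar s}{\Delta_k-\bar\Delta}$. Alignment gives $\sum_k\|s_k\|^2\le K^2\|\bar s\|^2$, so $\frac1K\sum_k\|s_k-\bar s\|^2\le(K-1)\|\bar s\|^2$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{The rest point.} By Lemma~\ref{lem:adam}, for each $e\in(-1,1)^d$ there is a unique $y=y(x,e)$ with
\[
\frac1K\sum_k\Phi_k(\nabla f_k(x)-y)=e,
\]
and it is continuous in $e$. Subtract the equations for $x$ and $x'$, and use the positive secant slopes of the responses. This gives $y(x',e)-y(x,e)=\sum_kA_k\Delta_k$, with positive diagonal matrices $A_k$ that sum to $I$. So $y(\cdot,e)$ is Lipschitz. Lemma~\ref{lem:key} with $s_k=KA_k(x'-x)$ shows that it is $\nu$-strongly monotone.

Hence $y(\cdot,0)$ has a unique zero $x^\dagger$, and its zeros are exactly the rest points. Since $y(x,F(x))=0$, we also have $\nu\|x-x^\dagger\|\le\|y(x^\dagger,F(x))\|$. The right side tends to zero with $F(x)$.

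\emph{The potential.} Write $\Phi_k=\nabla\Psi_k$ with $\Psi_k$ separable and convex. Define
\[
\mathcal P(x)=\frac1K\sum_k\Psi_k(\nabla f_k(x))-\min_y\frac1K\sum_k\Psi_k(\nabla f_k(x)-y)\ge0 .
\]
The minimum is attained at $y=y(x,0)$. Each $\Psi_k$ is $B$-Lipschitz and has a minimizer of norm at most $B_0\sigma$. Thus $\mathcal P(x_0)\le B(G+B_0\sigma)$.

The vectors $s_k=\Phi_k(\nabla f_k(x))-\Phi_k(\nabla f_k(x)-y(x,0))$ are aligned, and $\bar s=F(x)$. Bound the first sum in $\mathcal P(x')$ from above by $\ell$-smoothness. Bound the second from below by convexity at the points $\nabla f_k(x)-y(x,0)$. The change in $y$ drops out, because the responses at those points sum to zero. We obtain
\[
\mathcal P(x')-\mathcal P(x)\le\frac1K\sum_k\ip{s_k}{\Delta_k}+\frac{\ell L^2}2\|x'-x\|^2 .
\]
Now let $x'=x-hF+e$, where $F=F(x)$. Strong convexity and smoothness give $\ip{F}{\bar\Delta}\le-\mu h\|F\|^2+L\|F\|\|e\|$. By Lemma~\ref{lem:key} and $\zeta\sqrt{K-1}\le L$,
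\begin{equation}\label{descent}
\mathcal P(x')-\mathcal P(x)\le-\nu h\|F\|^2+2L\|F\|\|e\|+\ell L^2(h^2\|F\|^2+\|e\|^2).
\end{equation}

\emph{Summation.} Put $h_0=\nu/(32\ell L^2)$ and $b=\lfloor h_0/\eta\rfloor$, so that $h=\eta b\in[h_0/2,h_0]$. If $b>T$, then $\eta T<h_0\le1/\nu$ and the theorem follows from $\|F\|\le B$. Otherwise use $N=\lceil T/b\rceil$ blocks of length $b$, so that $T\le Nb\le2T$.

Let $F_i=[F(\bar x_{ib})]$. Take expectations in \eqref{descent}, insert Lemma~\ref{lem:block}, and use $2LF_iR_0\le\frac14\nu hF_i^2+4L^2R_0^2/(\nu h)$. Since $\ell L^2h\le\nu/32$ and $\nu\le L$,
\[
\E\mathcal P(\bar x_{(i+1)b})-\E\mathcal P(\bar x_{ib})\le-\frac{\nu h}2F_i^2+\frac{5L^2R_0^2}{\nu h}.
\]
Summing over blocks gives
\[
\frac1N\sum_{i<N}F_i^2\le\frac{2\mathcal P(x_0)}{\nu\eta T}+\frac{10L^2R_0^2}{\nu^2h^2}.
\]
The drift is $\ell L$-Lipschitz, so Lemma~\ref{lem:block} also gives $[F(\bar x_t)]\le2F_i+\ell LR_0$ throughout block $i$. Finally, $R_0^2\le8\ell^2\sigma^2\eta h/K+2C_0^2\Lambda^2\eta^2$ and $h\in[h_0/2,h_0]$. These bounds prove the theorem. Corollary~\ref{cor:speed} follows by substitution.
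\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
In this subsection, constants in $O(\cdot)$ depend only on $K$, and vector errors are measured in the maximum norm.

\emph{The common construction.} Write $x=(x_1,\dots,x_K)$ with $x_l\in\R^n$. Put $z=\frac1K\sum_lx_l$, $w_l=x_l-z$, $w=(w_1,\dots,w_K)$ and $\lambda=1/(K-1)$. Given $V:\R^n\to\R^n$ and a small $\theta>0$, let
\begin{align*}
f_k(x)&=\tfrac12\|x\|^2+\tfrac12\|w\|^2-K\lambda\ip{w_k}{z}+\theta R_k(x)+\sum_la_{kl}\ip{\mathbf 1}{x_l},\\
R_k(x)&=-K\lambda\ip{\pi(w)_k}{V(z)}.
\end{align*}
We use $\pi(w)=w$ in part (a) and $\pi(w)=w/\sqrt{1+\|w\|^2}$ in part (b). The scalar offsets satisfy $a_{ll}=0$ and $\sum_ka_{kl}=0$. Hence $f=\frac12\|x\|^2+\frac12\|w\|^2$, whose Hessian has eigenvalues $1$ and $2$.

The Hessian of $K\lambda\ip{w_k}{z}$ is $\sqrt\lambda\,(uv^T+vu^T)\otimes I_n$. Here $u$ and $v$ are the orthogonal unit vectors in $\R^K$ along $\mathbf 1$ and $\mathbf e_k-\mathbf 1/K$. So for $\theta=0$ we have $\|\nabla^2(f_k-f)\|=\sqrt\lambda$, and the eigenvalues of $\nabla^2f_k$ are among $2$ and $(3\pm\sqrt{1+4\lambda})/2$. All curvature requirements therefore hold if
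\begin{equation}\label{small}
\theta\|\nabla^2R_k\|\le\min\{0.04,\ \zeta-\sqrt\lambda\}\quad\text{everywhere}.
\end{equation}
In block $l$, the gradient of worker $l$ is $g_l$, and that of worker $k\ne l$ is $s_{kl}+a_{kl}\mathbf 1$, where
\begin{equation}\label{grads}
g_l=(2-\lambda)w_l+\theta\nabla_{x_l}R_l,\qquad s_{kl}=(1+\lambda)z+2w_l-\lambda w_k+\theta\nabla_{x_l}R_k .
\end{equation}
At $w=0$ we have $\nabla_{x_l}R_l=-V(z)$.

We may assume $(K+1)\tau\le\theta^2$. Indeed, take $S=\lceil(K+1)/\theta^2\rceil$, replace $f_k(x)$ by $S^2f_k(x/S)$, and multiply the noise by $S$. The Hessian bounds are unchanged, and the new drift at $Sx$ is the old drift at $x$ with $\tau$ replaced by $\tau/S$. Below, $1/\theta$ is polynomial in $n$, so the rescaled $G$ and $\sigma$ are polynomial too.

\begin{proof}[Proof of part (a)]
Take a game from Lemma~\ref{lem:ext}(i), with actions $\pm1$. Encode each mixed strategy by its mean $z_j\in[-1,1]$. Let $V_j(z)$ be the payoff advantage of action $+1$ for player $j$. The map $V$ is affine with bounded coefficients, and its matrix has at most three nonzero entries in each row and column. Thus
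\[
\|\nabla^2R_k\|=O(1),\quad \|\nabla R_k\|_\infty=O(1+\|x\|_\infty),\quad \nabla_{x_l}R_l=-V(z)+O(\|w\|_\infty).
\]
Let $\theta$ be a sufficiently small rational constant, so that \eqref{small} holds. For each $l$, give half of the workers $k\ne l$ the offset $1+\lambda$ and the other half $-(1+\lambda)$. The losses are quadratic and computable in polynomial time.

We use the following \emph{majority rule}. If $(K+1)/2$ workers have partial derivative at least $\theta^2$ in some coordinate, then that coordinate of $KF$ is at least
\[
\frac{K+1}2\Big(1-\frac\tau{\theta^2}\Big)-\frac{K-1}2\ge\frac12,
\]
so \eqref{task} fails. The same holds with the signs reversed.

Suppose $x_{l,j}=\|x\|_\infty=X$. Then $w_{l,j}=\max_kw_{k,j}\ge0$. Since $\lambda\le\frac12$, equation \eqref{grads} shows that all $K-1$ workers $k\ne l$ have derivative at least $(1+\lambda)(X-1)-O(\theta(1+X))$ in this coordinate. The case $x_{l,j}=-X$ is symmetric. By the majority rule, $F$ points outward on every face of $[-2,2]^d$, so the Poincar\'e--Miranda theorem gives a rest point. The rule also shows that every solution of \eqref{task} has $\|x\|_\infty\le1+O(\theta)$.

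Fix such a solution and an index $j$. Suppose $z_j\ge0$, the other case being symmetric. Choose $l$ to maximize $w_{l,j}$. Worker $l$ and the workers with positive offset all have derivative at least $w_{l,j}-O(\theta)$. They form a majority, so $w_{l,j}=O(\theta)$. Since $\sum_kw_k=0$, we conclude that $\|w\|_\infty=O(\theta)$. Therefore, for all $l$ and $k\ne l$,
\[
g_l=(2-\lambda)w_l-\theta V(z)+O(\theta^2),\qquad s_{kl}=(1+\lambda)z+O(\theta).
\]
If $z_j\le1-\sqrt\theta$, then in every block the $(K-1)/2$ workers with negative offset have derivative below $-\theta^2$. The majority rule forces $g_{l,j}\ge-\theta^2$ for all $l$. Averaging over $l$ gives $V_j(z)\le O(\theta)$. Likewise, $z_j\ge-1+\sqrt\theta$ implies $V_j(z)\ge-O(\theta)$.

Round every $z_j$ with $|z_j|>1-\sqrt\theta$ to its sign. This changes $V$ by $O(\sqrt\theta)$. Every action played with positive probability is now within $O(\sqrt\theta)$ of a best response. For small $\theta$, this solves the problem of Lemma~\ref{lem:ext}(i).
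\end{proof}

\begin{proof}[Proof of part (b)]
\emph{A smooth hard field.} Take $H,L_0,\epsilon_0$ from Lemma~\ref{lem:ext}(ii), and put
\[
V_0(z)=\Pi_{[-1,1]^n}\big(H(\Pi_{[0,1]^n}z)-z\big).
\]
This map is $(L_0+1)$-Lipschitz in the maximum norm. If $\|V_0(z)\|_\infty\le\epsilon_0$, then $\Pi_{[0,1]^n}z$ is an $\epsilon_0$-fixed point of $H$. If $|z_j|\ge2$, then $V_{0,j}(z)=-\operatorname{sign}z_j$.

We smooth $V_0$ with the standard device of shifted grids. Let $\Delta=\epsilon_0/(L_0+1)$. For $0\le i\le n$, let $c_i(z)$ be the center of the cell containing $z$ in the grid $\Delta(\mathbb Z^n+\frac{i}{n+1}\mathbf 1)$. Choose a smooth $1$-periodic $\psi:\R\to[0,1]$ that vanishes within $\frac1{4(n+1)}$ of $\mathbb Z$ and equals $1$ at distance at least $\frac1{2(n+1)}$. Its first two derivatives can be taken to be $O(n^2)$. Define
\[
\psi_i(z)=\prod_j\psi\Big(\frac{z_j}\Delta-\frac i{n+1}\Big),\qquad V(z)=\frac{\sum_i\psi_i(z)V_0(c_i(z))}{\sum_i\psi_i(z)} .
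\]
Each coordinate gives a factor below $1$ for at most one $i$, so the denominator is at least $1$. Each $\psi_i$ vanishes near the jumps of $c_i$. Hence $V$ is smooth, its first two derivatives are polynomially bounded in $n$, and $\|V-V_0\|_\infty\le\epsilon_0/2$. In particular,
\begin{equation}\label{inward}
V_j(z)\operatorname{sign}z_j\le-\tfrac12\quad\text{when }|z_j|\ge2 .
\end{equation}
Both $V(z)$ and $DV(z)$ are determined by $n+1$ queries to $H$, and so are all $f_k(x)$ and $\nabla f_k(x)$.

The map $\pi$ and its first two derivatives are bounded. So some polynomial $P=P(n)\ge1$ bounds $\|\nabla R_k\|$ and $\|\nabla^2R_k\|$ everywhere. Put $\theta=c/(\sqrt nP^2)$, where $c>0$ is small in terms of $K,\zeta,\epsilon_0$. Then \eqref{small} holds. Since $\|\nabla_{x_l}R_l+V(z)\|\le P\|w\|$,
\begin{equation}\label{expand}
g_l=(2-\lambda)w_l-\theta V(z)+O(c\theta)\quad\text{whenever }\|w\|_\infty\le2K\theta P .
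\end{equation}

\emph{Giving worker $l$ control of block $l$.} Put $A=112K$. For odd $K$, use no noise and offsets $a_{kl}=\pm A$ for $k\ne l$, half of each sign. Set $\chi_{kl}(s)=\phi(a_{kl}+s)-\phi(a_{kl})$. For even $K$, use zero offsets, and give worker $k$ independent symmetric noise $\pm A$ in every coordinate outside block $k$. Let $\chi_{kl}$ be the resulting response. In both cases,
\[
KF_{l,j}=\phi(g_{l,j})+\sum_{k\ne l}\chi_{kl}(s_{kl,j}).
\]
Each $\chi_{kl}$ is increasing by Lemma~\ref{lem:adam}, and $|\chi_{kl}(s)|\le4|s|/A$ for $|s|\le A/2$. With offsets, this bound follows from $\phi'(g)\le1/(4|g|)$. With noise, we have $m=s+m_\xi$, $|m_\xi|\le A$ and $|\sqrt v-A|\le|s|$. The update is then within $4|s|/A$ of the centered variable $m_\xi/(A+\tau)$. In particular, $|\chi_{kl}|\le1/(4K)$ on $[-7,7]$.

\emph{Decoding a solution.} Let $x$ satisfy \eqref{task}. If $s_{kl,j}\ge-7$ for all $k\ne l$, then $\phi(g_{l,j})\le\frac12$, so $g_{l,j}\le\tau\le\theta^2$. The same implication holds with the signs reversed.

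Fix $j$ with $z_j\ge0$, the other case being symmetric. Choose $l$ to maximize $w_{l,j}$, so that $w_{l,j}\ge0$. By \eqref{grads}, $s_{kl,j}\ge-\theta P\ge-1$. Hence $g_{l,j}\le\theta^2$ and $w_{l,j}\le2\theta P$. Doing this for all $j$ gives $\|w\|_\infty\le2K\theta P$, so \eqref{expand} applies.

For the same pair $(l,j)$, equation \eqref{expand} gives $V_j(z)\ge-O(c)$. By \eqref{inward}, $z_j<2$. Thus $\|z\|_\infty<2$, and all $|s_{kl,j}|\le7$. It follows that $\|g_l\|_\infty\le\theta^2$ for every $l$. Averaging \eqref{expand} over $l$ yields $\|V(z)\|_\infty=O(c)\le\epsilon_0/2$. So $x$ provides an $\epsilon_0$-fixed point of $H$, and $2^{\Omega(n)}/(n+1)$ queries are necessary.

\emph{Existence of a rest point.} Consider the compact convex set $\{\|z\|_\infty\le2,\ \|w\|_\infty\le\theta\}$. On it, $F=0$ is equivalent to $g_l=\phi^{-1}(-\sum_{k\ne l}\chi_{kl}(s_{kl}))$ for all $l$, and the right side has size at most $\theta^2$. By \eqref{expand}, these equations read $(2-\lambda)w_l-\theta V(z)=e_l(x)$, with continuous $e_l=O(c\theta)$. The map
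\[
w_l\mapsto\frac{e_l-\bar e}{2-\lambda},\qquad z\mapsto\Pi_{[-2,2]^n}\big(z+V(z)+\bar e/\theta\big)
\]
sends the set into itself, so it has a fixed point by Brouwer's theorem. By \eqref{inward}, this point has $\|z\|_\infty<2$. Hence $\theta V(z)+\bar e=0$, and it is a rest point.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}
For $a\in\Omega$, the Jacobian $D\Phi(a)=D\Phi(-a)$ is symmetric and positive semidefinite. The function $\Psi$ grows at least linearly, so the range of $\Phi$ contains a ball. By the area formula for Lipschitz maps, there is $a_0\in\Omega$ with $J_0:=D\Phi(a_0)\succ0$. For $y\in\mathcal A$, we then have $\ip{y}{\Phi(g)}=\ip{J_0y}{g}$.

\begin{lemma}\label{lem:real}
Let $a_1,\dots,a_K\in\Omega$, $J_k=D\Phi(a_k)$ and $N=E^\perp$. Suppose
\[
\sum_k\Phi(a_k)=0,\qquad\bar J\succ0,\qquad J_1N+\dots+J_KN=\R^d .
\]
Then $E$ has the property in Definition~\ref{def:real}. If some $u$ satisfies $\ip{u}{a_k}>0$ for all $k$, the losses can be chosen to share a minimizer.
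\end{lemma}
\begin{proof}
Let $\bar J\succeq cI$ with $c>0$, and put $R=3+4\|\bar J\|/c$. Write $x=z+w$ with $z\in E$ and $w\in N$. By the implicit function theorem, there are smooth $N$-valued maps $y_k$, defined near the origin of $E\times E$ and vanishing there, such that
\[
\frac1K\sum_k\Phi(a_k+z+y_k(z,e))=e .
\]
For small $\epsilon$, let $Y_k(z)$ be $\epsilon^{-1}y_k(\epsilon z,-\epsilon V(z))$ times a fixed compactly supported cutoff that equals $1$ for $\|z\|\le R$. The maps $Y_k$ and their first two derivatives are bounded by a constant $C_1$ independent of $\epsilon$. Define
\[
f_k(x)=\ip{a_k}{x}+\epsilon\Big(\frac12\|z\|^2+\frac{\ip{w}{Y_k(z)}}{\sqrt{1+4C_1^2\|w\|^2}}+\frac M2\|w\|^2\Big).
\]
The middle term has a bounded Hessian, whose $zz$-block has norm at most $\frac12$. So $f_k$ is regular for all large $M$, uniformly in small $\epsilon$. On $E$ we have $\nabla f_k(z)=a_k+\epsilon z+\epsilon Y_k(z)$, which proves (i).

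Next, $\nabla f_k(z+w)-\nabla f_k(z)=\epsilon(Mw+O(\|w\|))$, with a constant independent of $M$. If $\epsilon$ is small in terms of $M$, then $D\Phi$ is within $1/M$ of $J_k$ between these two gradients for all $\|x\|\le R$. In the time variable $\epsilon s$, the flow on this ball is therefore
\[
\dot x=V(z)-M\bar Jw+e,\qquad\|e\|\le C_2\|w\|,
\]
with $C_2$ independent of $M$. Fix $M$ large with $cM/2\ge\max\{1,C_2\}$, and then take $\epsilon$ small. The norm $\|w\|$ decays at rate at least $cM/2$. Also $\|\dot z-V(z)\|\le2M\|\bar J\|\|w\|$, and the integral of this bound is at most $4\|\bar J\|/c$. Since $V$ vanishes outside the unit ball, $\|x\|\le2+4\|\bar J\|/c<R$ at all times. This proves (ii).

For the last claim, take $x_*=-Su$, where $S\ip{u}{a_k}>R\|a_k\|$ for all $k$. For small $\epsilon$, the same inequality holds with $b_k=\nabla f_k(x_*)$ in place of $a_k$. Let $\psi$ be smooth and convex with bounded second derivative, zero on $(-\infty,0]$, and with $\psi'>0$ on $(0,\infty)$. Add to $f_k$ the function
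\[
\frac{\psi(-\ip{b_k}{x}-R\|b_k\|)}{\psi'(S\ip{u}{b_k}-R\|b_k\|)} .
\]
It is convex, vanishes for $\|x\|\le R$, and has gradient $-b_k$ at $x_*$. Thus $x_*$ minimizes every new loss.
\end{proof}

\begin{lemma}\label{lem:rank}
If $n\le\min\{r,d-1\}$, there are $a_1,\dots,a_n\in\Omega$ and a subspace $N$ of codimension $n$ with $\sum_{i=0}^nD\Phi(a_i)N=\R^d$.
\end{lemma}
\begin{proof}
For $i\ge1$, let $v_i=(1,i,\dots,i^{d-1})$ and $S_i=\operatorname{span}\{D\Phi(a)v_i:a\in\Omega\}$. A nonzero vector is orthogonal to at most $d-1$ of the $v_i$.

We claim that $S_i^\perp\subseteq\mathcal A$ for all large $i$. Otherwise, pick $y_i\in S_i^\perp\setminus\mathcal A$ for infinitely many $i$. The Lipschitz function $\ip{y_i}{\Phi}$ has zero derivative along $v_i$ almost everywhere. Hence its Fourier transform, a tempered distribution, is supported in $v_i^\perp$.

The spaces $\operatorname{span}\{y_i:i\ge j\}$ decrease with $j$, so they stabilize. Some $y\notin\mathcal A$ therefore belongs to all of them. For every $j$, the transform of $\ip{y}{\Phi}$ is then supported in a finite union of hyperplanes $v_i^\perp$ with $i\ge j$. No nonzero point lies in all these unions. So the support is contained in $\{0\}$, and $\ip{y}{\Phi}$ is a polynomial. Being odd and Lipschitz, it is linear. This contradicts $y\notin\mathcal A$ and proves the claim.

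If $\mathcal A=\{0\}$, then $S_i=\R^d$ for large $i$. Otherwise fix $0\ne y\in\mathcal A$. For large $i$ we have $\ip{J_0y}{v_i}\ne0$, so $S_i^\perp$ is a proper subspace of $\mathcal A$ and $\dim S_i\ge r+1$. In both cases $\dim S_i\ge n+1$.

Put $v=v_i$ for such an $i$. Choose $a_1,\dots,a_n$ so that $D\Phi(a_0)v,\dots,D\Phi(a_n)v$ are independent. Let $N'$ be a complement of the span of the last $n$ vectors, chosen to contain $J_0v$. Then $N=J_0^{-1}N'$ contains $v$ and has the required property.
\end{proof}

\begin{lemma}\label{lem:half}
If $d\ge3$ and $\Phi$ is not radial, there is an open half-space $\mathcal H=\{g:\ip{u}{g}>0\}$ such that $\Phi(\mathcal H\cap\Omega)$ generates $\R^d$ as a convex cone.
\end{lemma}
\begin{proof}
Suppose there is none. By separation and continuity, for each $u\ne0$ there is $y\ne0$ with $\ip{y}{\Phi(g)}\ge0$ whenever $\ip{u}{g}\ge0$. Since $\Phi$ is odd, $\ip{y}{\Phi}=0$ on $u^\perp$. Moreover $y\notin u^\perp$, because $\ip{y}{\Phi(y)}>0$. Convexity gives $\Psi(g+ty)\ge\Psi(g)$ for all $g\in u^\perp$ and $t\in\R$. So projection onto $u^\perp$ along $y$ maps every sublevel set of $\Psi$ into itself.

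For $t>0$, the set $\{\Psi\le\Psi(0)+t\}$ is the unit ball of a norm. By Lemma~\ref{lem:ext}(iii), it is an ellipsoid $\{g^TA_tg\le1\}$. A norm-one projection in an inner product space is orthogonal, so $A_t^{-1}u$ is parallel to $y$ for every $t$. As $u$ is arbitrary, all $A_t$ are proportional. The vector $\Phi(g)$ is an outer normal to the level set through $g$, and hence a positive multiple of $A_1g$. So $\Phi$ is radial, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
(a) If $n\le\min\{r,d-1\}$, take the points of Lemma~\ref{lem:rank} and apply Lemma~\ref{lem:real} to $\pm a_0,\dots,\pm a_n$.

Suppose some $n>r$ were realized, and take $V=0$. By counting dimensions, $E$ contains a nonzero vector $e=J_0y$ with $y\in\mathcal A$. Then $\ip{e}{\nabla f}=\ip{y}{F}=0$ on a segment in direction $e$. This contradicts strong convexity.

To exclude $n=d$, note that each $\nabla f_k$ is bi-Lipschitz and so lies in $\Omega$ almost everywhere. There,
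\[
\operatorname{div}F=\frac1K\sum_k\operatorname{tr}\big(D\Phi(\nabla f_k)\nabla^2f_k\big)\ge0 .
\]
This rules out a field with $V(z)=z$ near the origin.

If $r=0$, then $F=J_0\nabla f$, and the flow converges to the minimizer.

(b) Let $\Phi(g)=c(g)Ag$, and let $x_*$ minimize every $f_k$. For $x\ne x_*$,
\[
\frac{d}{ds}\,\frac12\ip{x-x_*}{A^{-1}(x-x_*)}=-\frac1K\sum_kc(\nabla f_k(x))\ip{\nabla f_k(x)}{x-x_*}<0 .
\]
Lyapunov's theorem gives convergence to $x_*$.

If $\Phi$ is not radial, take $\mathcal H$ from Lemma~\ref{lem:half}. The conditions on $a_0,\dots,a_n$ in Lemma~\ref{lem:rank}, including $J_0\succ0$, are open and invariant under sign changes. We may therefore assume these points lie in $\mathcal H$. Express $-\sum_{i\le n}\Phi(a_i)$ in the cone generated by $\Phi(\mathcal H\cap\Omega)$. This extends the list to $a_0,\dots,a_j\in\mathcal H\cap\Omega$ with $\sum_ic_i\Phi(a_i)=0$, where the $c_i$ are positive and sum to one.

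For large $K$, choose positive integers $K_i$ with sum $K$ and $K_i/K\to c_i$. Since $J_0$ is invertible, a small change of $a_0$ makes $\sum_iK_i\Phi(a_i)=0$. Apply Lemma~\ref{lem:real} with $K_i$ copies of $a_i$.

(c) Split $\R^{3n}$ into three blocks. Let $a_k$ have entries $-\tau$ in block $k$ and $\tau/3$ elsewhere. Since $\phi(-\tau)=-\frac12$ and $\phi(\tau/3)=\frac14$, the responses sum to zero. Also $J_k\succ0$ and $\ip{-\mathbf 1}{a_k}=n\tau/3>0$. Let $N=\{x_1+x_2+x_3=0\}$. Then
\[
(J_1-J_2)(y,0,-y)=\big(\phi'(-\tau)-\phi'(\tau/3)\big)(y,0,0),
\]
and the scalar factor is nonzero. By symmetry $\sum_kJ_kN=\R^{3n}$, so Lemma~\ref{lem:real} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cycle}]
The response is bounded, so $r=d$. Apply Theorem~\ref{thm:class}(a), or part (c) for Adam, with $n=2$. In polar coordinates $(\varrho,\vartheta)$ on $E$, let $V$ be given by $\dot\varrho=\frac12-\varrho$ and $\dot\vartheta=1$ on $\frac14\le\varrho\le\frac34$. Let $\Gamma\subset E$ be the circle $\varrho=\frac12$.

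Since $F$ is Lipschitz, $\dot z=\epsilon V(z)+O(\|w\|)$, while $\|w\|$ decays at rate $\epsilon$. So trajectories starting near $\Gamma$ satisfy
\[
\operatorname{dist}(x(s),\Gamma)\le Ce^{-\epsilon s/2}\operatorname{dist}(x(0),\Gamma).
\]
Fix $S$ with $Ce^{-\epsilon S/2}\le\frac12$. Fix $\iota>0$ so small that this estimate holds from the $\iota$-neighborhood of $\Gamma$, and that $\dot\vartheta\ge\epsilon/2$ on the $(C+1)\iota$-neighborhood.

Compare each worker's history with the constant history $\nabla f_k(\bar x_t)$. Definition~\ref{def:adm} and Lemma~\ref{lem:cons} give
\begin{equation}\label{track}
\|\bar u_t-F(\bar x_t)\|\le\ell Gq^{t+1}+\ell LB\eta_0\Big(\Lambda+\frac1{1-q}\Big).
\end{equation}
Thus $\bar x_t$ is a perturbed Euler scheme for the flow, and $\sum_t\eta_tq^t\le\eta_0/(1-q)$. Take any run of iterations whose step sizes sum to at most $S+1$. By Gr\"onwall's inequality, the iterates stay within $O(\Lambda\eta_0)$ of the trajectory started at the first of them. The constant is uniform over runs and over $x_0$ near $\Gamma$. Choose $\eta_0\le1$ so that this error is below $\iota/2$.

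Start within $\iota$ of $\Gamma$, and split the iterations into runs whose step sizes sum to a value in $[S,S+1]$. By induction, every run ends within $\iota$ of $\Gamma$ and stays within $(C+1)\iota$ of it. By \eqref{track}, for small $\eta_0$ and all large $t$, step $t$ increases the angle by at least $\epsilon\eta_t/4$. Since $\sum_t\eta_t=\infty$, the iterates wind around $\Gamma$ forever.
\end{proof}

\subsection{Additional Lemmas}
The proofs use the following published results.
\begin{lemma}\label{lem:ext}
\begin{enumerate}
\item[(i)] \textup{(Rubinstein \cite{rub})} For some constant $\epsilon>0$, finding an $\epsilon$-approximate Nash equilibrium is PPAD-hard for polymatrix games of degree at most three, with two actions per player and payoffs in $[0,1]$.
\item[(ii)] \textup{(Babichenko \cite{bab}, extending \cite{hpv})} There are constants $L_0$ and $\epsilon_0\in(0,1)$ with the following property. Suppose a randomized algorithm finds $z$ with $\|H(z)-z\|_\infty\le\epsilon_0$, with probability $2/3$, for every $H:[0,1]^n\to[0,1]^n$ that is $L_0$-Lipschitz in the maximum norm. Then it makes $2^{\Omega(n)}$ queries to $H$ in the worst case.
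\item[(iii)] \textup{(Blaschke--Kakutani theorem, in the form of James \cite{james})} If every hyperplane through the origin in a real normed space of finite dimension at least three is the range of a norm-one linear projection, then the norm comes from an inner product.
\end{enumerate}
\end{lemma}

\end{document}
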